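# On the Blind Attainability of the Prewhitening-Induced Bound in Independent Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—The identification error of a prewhitening-based independent component analysis is bounded below by a Procrustes distance. The rotation that attains this bound is computed from the true mixing matrix. We ask how close a blind algorithm can come. We consider full column rank mixtures for which the directions of the mixing vectors are available exactly and the source powers are not. Let $\theta$ be the smallest angle between a mixing vector and the span of the others. For small prewhitening errors we determine, for every mixing matrix, the best ratio of error to bound that can be guaranteed. It is achieved by a convex fit, it equals one only for orthogonal mixing vectors, and its supremum over the powers is $1/\sin\theta$. For prewhitening errors of any size, the ratio $1/\sin(\theta/2)$ can be guaranteed, whatever the number and the powers of the sources. If the estimate need not respect the prewhitening, the best ratio in terms of $\theta$ is exactly $(1-\cos\theta)^{-1/2}$. The small-error obstruction applies to arbitrary estimators. It occurs under arbitrarily weak Gaussian noise of unknown covariance, and also for noise-free symmetric finite-alphabet sources of nonconstant modulus with unknown symbol probabilities.**

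***Index Terms*—Blind identification, Bures distance, independent component analysis (ICA), near–far resistance, prewhitening.**

## I. Introduction

Consider the independent component analysis (ICA) model

$$Y=\mathbf MX+N. \tag{1}$$

The $I\ge2$ components of $X$ are independent, with zero mean and unit variance. The zero-mean noise $N$ is independent of $X$, and $\mathbf M\in\mathbb C^{J\times I}$ has full column rank. A prewhitening-based algorithm first estimates the signal covariance $\mathbf{MM}^H$ by a matrix $\mathbf{BB}^H$, with $\mathbf B\in\mathbb C^{J\times I}$. It then selects a unitary $\mathbf Q$ and returns $\hat{\mathbf M}=\mathbf{BQ}$. De Lathauwer, De Moor and Vandewalle [1] showed that the Frobenius error of this estimate is at least

$$\beta(\mathbf M,\mathbf B)=\min_{\mathbf U\text{ unitary}}\|\mathbf{MU}-\mathbf B\|
=\big(\|\mathbf M\|^2+\|\mathbf B\|^2-2\|\mathbf B^H\mathbf M\|_*\big)^{1/2}. \tag{2}$$

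Their result complements the bound of Cardoso on the quality of separation [2]. The quantity (2) is also known as the Bures distance between the two covariances [3].

In [1] it is proposed to judge an algorithm by how closely it approaches (2). On the evidence of a two-source experiment, it is also stated that good algorithms reach (2) at high signal-to-noise ratio. However, the rotation that attains (2) depends on $\mathbf M$. Higher order statistics reveal the directions of the columns of $\mathbf M$, but their lengths are confounded with the unknown cumulants of the sources. This raises the question that we study: *which multiple of the prewhitening-induced bound can be guaranteed blindly?*

The answer is governed by the smallest angle $\theta$ between a column of $\mathbf M$ and the span of the other columns. When the directions are known and the powers are not, the best multiple lies between $1/\sin\theta$ and $1/\sin(\theta/2)$. For small prewhitening errors and worst-case powers it is exactly $1/\sin\theta$. The number of sources and the ratios of their powers do not enter. In multiuser detection, $\sin^2\theta$ is the smallest near–far resistance of the decorrelating detector [4].

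The scale ambiguity of noisy ICA is well known [5], [6]. It was shown in [6] that it does not prevent optimal linear *separation*; we find that it does have a cost for *identification*. Modern error analyses, such as [7], [8], give guarantees in terms of the sample size and the dimension. They do not compare an algorithm with (2) on the same data, and we are not aware of earlier guarantees of that kind. Ideas borrowed from other fields are credited where they are used.

Section II formalizes the problem. Section III contains the main result, which holds for prewhitening errors of any size. Section IV gives the exact small-error constant and treats estimators that use the whole data set. Section V revisits the experiment of [1]. The perturbation arguments are collected in the Appendix.

### A. Notation

Matrices are bold-face capitals. The $i$th column of $\mathbf A$ is $A_i$, and $e_i$ is the $i$th unit vector. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the sum of the singular values, and $\langle\mathbf A,\mathbf B\rangle=\operatorname{trace}(\mathbf A^H\mathbf B)$. The matrices $\mathbf\Lambda$ and $\mathbf\Gamma$ are diagonal, with entries $\lambda_i$ and $\gamma_i$. Unless stated otherwise, these entries are positive.

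## II. Blind Identification After Prewhitening

The order and the phases of the mixing vectors are immaterial. We therefore measure the error by

$$\delta(\mathbf M,\hat{\mathbf M})=\min_{\mathbf P}\|\mathbf{MP}-\hat{\mathbf M}\|,$$

where $\mathbf P$ ranges over the permutation matrices with unit-modulus nonzero entries. Both $\delta$ and $\beta$ are symmetric and satisfy the triangle inequality, and $\delta(\mathbf M,\mathbf{BQ})\ge\beta(\mathbf M,\mathbf B)$.

Write $\mathbf M=\mathbf{A\Lambda}$, where $\mathbf A$ has unit-norm columns. We call $\mathbf A$ the *direction matrix* and the $\lambda_i$ the *amplitudes*. To isolate the effect of the prewhitening, we grant the algorithm exact knowledge of $\mathbf A$. This is the large-sample situation for sources with nonzero kurtosis in Gaussian noise.

A *blind rule* for $\mathbf A$ assigns an estimate $\hat{\mathbf M}$ to every $\mathbf B\in\mathbb C^{J\times I}$. It is *prewhitening-based* if $\hat{\mathbf M}=\mathbf{BQ}$ with $\mathbf Q$ unitary. It has *factor* $c$ if

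$$\delta(\mathbf{A\Lambda},\hat{\mathbf M})\le c\,\beta(\mathbf{A\Lambda},\mathbf B)\qquad\text{for all }\mathbf\Lambda\text{ and all }\mathbf B. \tag{3}$$

Inexact directions are easily accounted for. Suppose that a rule with factor $c$ is run for an estimated direction matrix $\hat{\mathbf A}$, and that $\delta(\mathbf M,\hat{\mathbf A}\mathbf\Gamma)\le\eta$ for some $\mathbf\Gamma$. By the triangle inequality, its error is at most $c\,\beta(\mathbf M,\mathbf B)+(1+c)\eta$.

Let $\theta_i\in(0,\pi/2]$ be the angle between $A_i$ and the span of the other columns, and put

$$\theta=\min_i\theta_i,\qquad g=\frac1{1-\cos\theta}.$$

The columns of $\mathbf W=\mathbf A(\mathbf A^H\mathbf A)^{-1}$ satisfy $W_i^HA_i=1$, $W_i^HA_j=0$ for $j\ne i$, and $\|W_i\|=1/\sin\theta_i$. Hence $\|W_i-A_i\|=\cot\theta_i$ and $\|A_i-\sin^2\theta_i\,W_i\|=\cos\theta_i$. We will use two consequences.

- **(a)** The orthogonal projection of $W_i$ on a subspace orthogonal to $A_i$ has norm at most $\cot\theta_i$.
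- **(b)** If $W_i^HZ=0$, then $|A_i^HZ|\le\cos\theta_i\,\|Z\|$.

## III. Attainable Multiple of the Bound

In [1], the bound (2) is shown to dominate the error on the amplitudes of the *principal* components. We first prove a counterpart for the *independent* components.

*Lemma 1:* For nonnegative diagonal $\mathbf\Lambda$ and $\mathbf\Gamma$,

$$\beta^2(\mathbf{A\Lambda},\mathbf{A\Gamma})\ge\sum_i(1-\cos\theta_i)(\lambda_i-\gamma_i)^2\ge g^{-1}\|\mathbf\Lambda-\mathbf\Gamma\|^2. \tag{4}$$

*Proof:* Let $s$ be the sum in (4), and let $\mathbf E=\mathbf{A\Lambda}-\mathbf{A\Gamma U}$ with $\mathbf U$ unitary. Let $\mathcal I_+$ consist of the indices with $\lambda_i>\gamma_i$, and $\mathcal I_-$ of the others. With $\alpha_i=(1-\cos\theta_i)|\lambda_i-\gamma_i|$, define

$$\mathbf Z_+=\sum_{i\in\mathcal I_+}\alpha_iW_ie_i^H,\qquad \mathbf Z_-=\sum_{i\in\mathcal I_-}\alpha_iW_ie_i^H\mathbf U.$$

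We have $W_i^H\mathbf Ee_i=\lambda_i-\gamma_iu_{ii}$ and $W_i^H\mathbf{EU}^He_i=\lambda_iu_{ii}^*-\gamma_i$. Since $|u_{ii}|\le1$,

$$\operatorname{Re}\langle\mathbf Z_+-\mathbf Z_-,\mathbf E\rangle\ge s. \tag{5}$$

Moreover, $\mathbf Z_\pm\mathbf Z_\pm^H=\sum_{i\in\mathcal I_\pm}\alpha_i^2W_iW_i^H$. Let $\mathbf\Pi_\pm$ be the orthogonal projector on the span of $\{W_i:i\in\mathcal I_\pm\}$, and let $\mathbf\Pi_+\mathbf\Pi_-=\mathbf V_+\mathbf{DV}_-^H$ be a singular value decomposition. Then

$$\langle\mathbf Z_+,\mathbf Z_-\rangle=\langle\mathbf D^{1/2}\mathbf V_+^H\mathbf Z_+,\mathbf D^{1/2}\mathbf V_-^H\mathbf Z_-\rangle,$$

so that

$$2|\langle\mathbf Z_+,\mathbf Z_-\rangle|\le\sum_\pm\sum_{i\in\mathcal I_\pm}\alpha_i^2\,W_i^H\mathbf V_\pm\mathbf{DV}_\pm^HW_i.$$

For $i\in\mathcal I_\pm$, property (a) gives

$$W_i^H\mathbf V_\pm\mathbf{DV}_\pm^HW_i\le\|W_i\|\,\|\mathbf{DV}_\pm^HW_i\|=\|W_i\|\,\|\mathbf\Pi_\mp W_i\|\le\frac{\cos\theta_i}{\sin^2\theta_i}.$$

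Therefore

$$\|\mathbf Z_+-\mathbf Z_-\|^2\le\sum_i\alpha_i^2\,\frac{1+\cos\theta_i}{\sin^2\theta_i}=s.$$

With (5) and the Cauchy–Schwarz inequality, this yields $\|\mathbf E\|^2\ge s$. ■

In quantum terminology, (4) is a reverse data-processing inequality for mixtures of fixed pure states; see [9] for such inequalities for the relative entropy. The elementary version of (4) has the smallest eigenvalue of $\mathbf A^H\mathbf A$ in place of $g^{-1}$, and it can be weaker by a factor of order $I$. For instance, if $A_i^HA_j=-1/I$ for all $i\ne j$, that eigenvalue is $1/I$, while $\theta>\pi/4$.

The next lemma compares several hypotheses on the amplitudes at once.

*Lemma 2:* Let $\mathbf\Lambda_1,\dots,\mathbf\Lambda_n$ be given, let $p$ be a probability vector, and put

$$\bar{\mathbf\Lambda}=\sum_kp_k\mathbf\Lambda_k,\qquad u=\sum_kp_k\|\mathbf\Lambda_k-\bar{\mathbf\Lambda}\|^2,\qquad b=\sum_kp_k\beta^2(\mathbf{A\Lambda}_k,\mathbf B).$$

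Then

$$u\le gb,\qquad u+\beta^2(\mathbf A\bar{\mathbf\Lambda},\mathbf B)\le2gb. \tag{6}$$

*Proof:* Choose $\mathbf L_k=\mathbf\Lambda_k\mathbf U_k$, with $\mathbf U_k$ unitary, such that $\|\mathbf{AL}_k-\mathbf B\|=\beta(\mathbf{A\Lambda}_k,\mathbf B)$. Put

$$\bar{\mathbf L}=\sum_kp_k\mathbf L_k,\qquad \mathbf F=\mathbf B-\mathbf A\bar{\mathbf L},\qquad v=\sum_kp_k\|\mathbf A(\mathbf L_k-\bar{\mathbf L})\|^2.$$

Then $b=v+\|\mathbf F\|^2$. By Lemma 1,

$$u=\tfrac12\sum_{k,l}p_kp_l\|\mathbf\Lambda_k-\mathbf\Lambda_l\|^2\le\tfrac g2\sum_{k,l}p_kp_l\|\mathbf{AL}_k-\mathbf{AL}_l\|^2=gv. \tag{7}$$

This proves the first inequality.

For the second, we stack the hypotheses side by side, as in the usual proof of the convexity of the squared Bures distance. Let $\mathbf\Omega=(\sum_kp_k\mathbf\Lambda_k^2)^{1/2}$, with diagonal entries $\omega_i$. Let $\mathbf D=\mathbf\Omega-\bar{\mathbf\Lambda}$, with diagonal entries $d_i\ge0$. The $I\times nI$ matrices

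$$\mathbf V=\mathbf\Omega^{-1}[\sqrt{p_1}\,\mathbf L_1\ \cdots\ \sqrt{p_n}\,\mathbf L_n],\qquad \mathbf K=[\sqrt{p_1}\,\mathbf I\ \cdots\ \sqrt{p_n}\,\mathbf I]$$

have orthonormal rows, and $\mathbf{VK}^H=\mathbf\Omega^{-1}\bar{\mathbf L}$. The matrix $\mathbf E=\mathbf{A\Omega V}-\mathbf A\bar{\mathbf L}\mathbf K$ satisfies $\|\mathbf E\|^2=v$ and $\mathbf{EK}^H=\mathbf 0$.

Let $C_i$ be the $i$th column of $\mathbf{EV}^H=\mathbf{A\Omega}-\mathbf A\bar{\mathbf L}\bar{\mathbf L}^H\mathbf\Omega^{-1}$. The $i$th row of $\bar{\mathbf L}$ has norm at most $\bar\lambda_i\le\omega_i$. Hence

$$t_i:=W_i^HC_i=\omega_i-(\bar{\mathbf L}\bar{\mathbf L}^H)_{ii}/\omega_i\ge\omega_i-\bar\lambda_i=d_i.$$

We claim that

$$\|C_i-xA_i\|^2+x^2\le g\|C_i\|^2\qquad(0\le x\le t_i). \tag{8}$$

The left-hand side is convex in $x$, and the case $x=0$ holds because $g\ge1$. For $x=t_i$, the vector $Z=C_i-t_iA_i$ is orthogonal to $W_i$. Property (b) then gives

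$$\|C_i\|^2\ge t_i^2+\|Z\|^2-2t_i\|Z\|\cos\theta\ge(1-\cos\theta)(t_i^2+\|Z\|^2),$$

which proves (8).

Take $x=d_i$ in (8), sum over $i$, and add the inequality $\|\mathbf E(\mathbf I-\mathbf V^H\mathbf V)\|^2\le g\|\mathbf E(\mathbf I-\mathbf V^H\mathbf V)\|^2$. The result is

$$\|\mathbf E-\mathbf{ADV}\|^2+\|\mathbf D\|^2\le gv. \tag{9}$$

Since $\mathbf{VK}^H$ is a contraction, (2) implies $\beta(\mathbf A\bar{\mathbf\Lambda},\mathbf B)\le\|\mathbf A\bar{\mathbf\Lambda}\mathbf V-\mathbf{BK}\|$. The matrix in this norm equals $\mathbf E-\mathbf{ADV}-\mathbf{FK}$. Using $\langle\mathbf E,\mathbf{FK}\rangle=0$, $\|\mathbf{ADV}\|=\|\mathbf D\|$ and (9), we find

$$\beta^2(\mathbf A\bar{\mathbf\Lambda},\mathbf B)\le\|\mathbf E-\mathbf{ADV}\|^2+2\|\mathbf D\|\,\|\mathbf F\|+\|\mathbf F\|^2\le gv+2\|\mathbf F\|^2.$$

Adding (7) completes the proof. ■

We can now state the main result.

*Theorem 3:* Let $\mathbf A$ be a direction matrix with angle $\theta$.

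1) No blind rule for $\mathbf A$ has a factor smaller than $1/\sin\theta$.
2) There is a prewhitening-based blind rule for $\mathbf A$ with factor $\sqrt{2g}=1/\sin(\theta/2)$.
3) There is a blind rule for $\mathbf A$, not necessarily prewhitening-based, with factor $\sqrt g=(1-\cos\theta)^{-1/2}$. For each $\theta\in(0,\pi/2]$, no smaller constant works for all direction matrices with that angle.

*Proof:* We begin with the lower bounds. For $\mathbf B=\mathbf{A\Gamma}$, a rule with factor $c$ must return an estimate with $\delta(\mathbf{A\Gamma},\hat{\mathbf M})=0$. Hence

$$\delta(\mathbf{A\Lambda},\mathbf{A\Gamma})\le c\,\beta(\mathbf{A\Lambda},\mathbf{A\Gamma}). \tag{10}$$

By continuity, (10) also holds for nonnegative $\mathbf\Lambda$ and $\mathbf\Gamma$.

Choose $i$ with $\theta_i=\theta$, and write $A_i=R+\sum_{j\ne i}\alpha_jA_j$ with $\|R\|=\sin\theta$. Fix $s\in(0,1)$, and for $t\ge1$ take

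$$\gamma_i=1,\qquad\lambda_i=1-s,\qquad\gamma_j=\lambda_j=t\quad(j\ne i). \tag{11}$$

Comparing column norms shows that $\delta(\mathbf{A\Lambda},\mathbf{A\Gamma})=s$. Let $\mathbf S_0=\sum_{j\ne i}(\alpha_je_je_i^H-\alpha_j^*e_ie_j^H)$, which is skew-Hermitian. As $t\to\infty$,

$$\mathbf{A\Lambda}\exp(s\mathbf S_0/t)-\mathbf{A\Gamma}=-sRe_i^H+O(1/t).$$

Thus

$$\beta(\mathbf{A\Lambda},\mathbf{A\Gamma})\le s\sin\theta+O(1/t), \tag{12}$$

and part 1) follows from (10).

For the sharpness in part 3), let $\mathbf\Phi$ be the unitary Fourier matrix of order $m$, and take

$$\mathbf A=\begin{pmatrix}\mathbf I&\cos\theta\,\mathbf\Phi\\ \mathbf 0&\sin\theta\,\mathbf\Phi\end{pmatrix},\quad\mathbf\Lambda=\begin{pmatrix}\mathbf I&\mathbf 0\\ \mathbf 0&\mathbf 0\end{pmatrix},\quad\mathbf\Gamma=\begin{pmatrix}\mathbf 0&\mathbf 0\\ \mathbf 0&\mathbf I\end{pmatrix}. \tag{13}$$

All diagonal entries of $(\mathbf A^H\mathbf A)^{-1}$ equal $1/\sin^2\theta$, so $\mathbf A$ has angle $\theta$. By (2), $\beta^2(\mathbf{A\Lambda},\mathbf{A\Gamma})=2m(1-\cos\theta)$. The entries of $\mathbf\Phi$ have modulus $m^{-1/2}$, so $\delta^2(\mathbf{A\Lambda},\mathbf{A\Gamma})\ge2m(1-m^{-1/2})$. Now let $m\to\infty$ in (10).

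We turn to the existence statements. Fix $\mathbf B$. For part 2), let $c^2=2g$ and call the matrices $\mathbf{BQ}$ admissible. For part 3), let $c^2=g$ and call all matrices admissible. We need an admissible $\hat{\mathbf M}$ with

$$\|\mathbf{A\Lambda}-\hat{\mathbf M}\|^2-c^2\beta^2(\mathbf{A\Lambda},\mathbf B)\le0 \tag{14}$$

for every $\mathbf\Lambda$. Each condition (14) defines a compact set, so it suffices to treat finitely many $\mathbf\Lambda_1,\dots,\mathbf\Lambda_n$. We may also assume that $\mathbf B^H\mathbf A$ is nonsingular. Otherwise, we replace $\mathbf B$ by $\mathbf B+\epsilon\mathbf A$ and pass to a limit.

Let $f_k(\hat{\mathbf M})$ be the left-hand side of (14) for $\mathbf\Lambda_k$. In the notation of Lemma 2,

$$\sum_kp_kf_k(\hat{\mathbf M})=u+\|\mathbf A\bar{\mathbf\Lambda}-\hat{\mathbf M}\|^2-c^2b.$$

By (6), the minimum $\varphi(p)$ of this expression over admissible matrices is nonpositive. The minimizer $\hat{\mathbf M}(p)$ is continuous in $p$. Indeed, in part 3) it is $\mathbf A\bar{\mathbf\Lambda}$, and in part 2) it is $\mathbf B$ times the unitary polar factor of the nonsingular matrix $\mathbf B^H\mathbf A\bar{\mathbf\Lambda}$.

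Let $p$ maximize $\varphi$, and put $p'=(1-\tau)p+\tau e_k$ with $0<\tau<1$. Then

$$\varphi(p)\ge\varphi(p')\ge(1-\tau)\varphi(p)+\tau f_k(\hat{\mathbf M}(p')).$$

Hence $f_k(\hat{\mathbf M}(p'))\le\varphi(p)\le0$. Letting $\tau\to0$ gives $f_k(\hat{\mathbf M}(p))\le0$ for every $k$. ■

The existence statement in part 3) extends the Lipschitz map $\mathbf{A\Lambda}^2\mathbf A^H\mapsto\mathbf\Lambda$ to all covariance estimates. The argument is that of Kirszbraun's theorem, in the setting of Lang and Schroeder [10]. Part 2) needs the second inequality in (6), because the estimate must also be a square root of $\mathbf{BB}^H$.

For large prewhitening errors this constraint has a cost. In (13), take $\mathbf B=[\mathbf B_0\ \mathbf 0]$ with $\mathbf B_0^H=[\cos(\theta/2)\mathbf I\ \ \sin(\theta/2)\mathbf I]$, and write $x=\cos(\theta/2)$. Both $\mathbf{A\Lambda}$ and $\mathbf{A\Gamma}$ have $\beta^2=2m(1-x)$. For any $\mathbf{BQ}$, the Cauchy–Schwarz inequality shows that the mean of the two squared errors is at least $2m-x\sqrt{m(2m+2\sqrt m)}$. As $m\to\infty$, this forces

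$$c^2\ge\frac{1-x/\sqrt2}{1-x}\ge(4-2\sqrt2)\,g.$$

The best constant in part 2), as a function of $\theta$ alone, therefore lies between $1.08\sqrt g$ and $\sqrt{2g}$. We have not determined its exact value.

The rule in part 2) is not given by an algorithm. The following *fitted rule* is computable. First choose a nonnegative diagonal $\hat{\mathbf\Lambda}$ that minimizes

$$\beta^2(\mathbf A\hat{\mathbf\Lambda},\mathbf B)=\sum_i\hat\lambda_i^2+\|\mathbf B\|^2-2\operatorname{trace}\big(\mathbf B^H\mathbf A\hat{\mathbf\Lambda}^2\mathbf A^H\mathbf B\big)^{1/2}.$$

This is a convex problem in the powers $\hat\lambda_i^2$. Then return $\hat{\mathbf M}=\mathbf{BQ}$, where $\mathbf Q$ minimizes $\|\mathbf A\hat{\mathbf\Lambda}-\mathbf{BQ}\|$. Bures projections of this type are known from minimum-error discrimination of quantum states [11], [12].

*Theorem 4:* Let $\beta_0=\beta(\mathbf A\hat{\mathbf\Lambda},\mathbf B)$. For every $\mathbf\Lambda$, the fitted rule satisfies

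$$\|\mathbf{A\Lambda}-\hat{\mathbf M}\|^2=\beta_0^2+\|\mathbf\Lambda-\hat{\mathbf\Lambda}\|^2\le(1+4g)\,\beta^2(\mathbf{A\Lambda},\mathbf B). \tag{15}$$

*Proof:* The pair $(\hat{\mathbf\Lambda},\mathbf Q)$ jointly minimizes $\|\mathbf A\hat{\mathbf\Lambda}-\mathbf{BQ}\|$. Optimality with respect to $\hat\lambda_i$ and the phase of $Q_i$ gives

$$A_i^H\hat M_i=\hat\lambda_i. \tag{16}$$

Thus $\mathbf A\hat{\mathbf\Lambda}-\hat{\mathbf M}$ is orthogonal to $\mathbf A(\mathbf\Lambda-\hat{\mathbf\Lambda})$, which proves the equality. Next, $\beta_0\le\beta(\mathbf{A\Lambda},\mathbf B)$, so $\beta(\mathbf{A\Lambda},\mathbf A\hat{\mathbf\Lambda})\le2\beta(\mathbf{A\Lambda},\mathbf B)$. Lemma 1 now gives the inequality. ■

## IV. Small-Error Analysis and Finite Data Sets

For small errors, the optimal factor can be found for each individual mixing matrix. For $\mathbf M=\mathbf{A\Lambda}$, define

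$$\frac1{\kappa(\mathbf M)}=\min_{\mathbf H,\mathbf S}\|\mathbf{AH}+\mathbf{MS}\|, \tag{17}$$

where $\mathbf H$ is real diagonal with $\|\mathbf H\|=1$, and $\mathbf S$ is skew-Hermitian. The minimization over $\mathbf S$ is a linear least-squares problem, so $\kappa^{-2}$ is the smallest eigenvalue of a real quadratic form in $I$ variables.

*Theorem 5:* Let $\mathbf M=\mathbf{A\Lambda}$.

1) If $\mathbf\Lambda_n\to\mathbf\Lambda$ and $\beta(\mathbf{A\Lambda}_n,\mathbf B_n)\to0$, the fitted rule satisfies
$$\|\mathbf{A\Lambda}_n-\hat{\mathbf M}_n\|\le\big(\kappa(\mathbf M)+o(1)\big)\,\beta(\mathbf{A\Lambda}_n,\mathbf B_n).$$
2) For $c<\kappa(\mathbf M)$, no blind rule satisfies (3) throughout a neighborhood of the pair $(\mathbf\Lambda,\mathbf B)=(\mathbf\Lambda,\mathbf M)$.
3) We have $1\le\kappa(\mathbf M)\le1/\sin\theta$, and $\kappa(\mathbf M)=1$ iff the mixing vectors are mutually orthogonal. The supremum of $\kappa$ over the amplitudes is $1/\sin\theta$. For two sources, $\kappa=1/\sin\theta$ for all amplitudes.

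The proof is in the Appendix. Parts 1) and 2) together show that, to first order, respecting the prewhitening does not increase the optimal factor.

An actual algorithm sees more than $\mathbf A$ and $\mathbf B$. We now show that the obstruction remains. We consider $T$ independent realizations of $Y$ and let $\mathbf{BB}^H$ be their sample covariance, which has rank at most $I$ in the models below. An *estimator* is any function of the data. It may also use $\mathbf A$, and it need not be prewhitening-based. The quantities $\delta$ and $\beta$ always refer to the true mixing matrix, normalized to unit-variance sources.

*Theorem 6:*

1) Let $c<1/\sin\theta$ and $\eta>0$. There are two models (1) with direction matrix $\mathbf A$ and non-Gaussian sources that have the following property. One is noise-free. The other has Gaussian noise whose total power is at most $\eta$ times that of the weakest source. For all large $T$, every estimator has $E\{\delta^2\}>c^2E\{\beta^2\}$ in at least one of them.

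2) Let each unit-variance source $x_i$ have a symmetric distribution on a finite alphabet, with $|x_i|$ nonconstant. Let $\mathcal P_T$ consist of the noise-free models $Y=\mathbf MX'$ whose sources are independent and symmetric on the same alphabets, with symbol probabilities within $T^{-1/4}$ of those of $X$. Consider
$$\sup_{\mathcal P_T}\ \Pr\{\delta>c\beta\}. \tag{18}$$
If $c<\kappa(\mathbf M)$, then (18) stays bounded away from zero as $T\to\infty$, for all estimators. If $c>\kappa(\mathbf M)$, then (18) tends to zero for a prewhitening-based estimator that uses only the data.

*Proof:* Consider a noise-free model whose sources have finite fourth moments, and let $\hat{\mathbf C}_X$ be their sample covariance. Then

$$\beta(\mathbf M,\mathbf B)\le\|\mathbf M(\hat{\mathbf C}_X^{1/2}-\mathbf I)\|\le\|\mathbf M\|\,\|\hat{\mathbf C}_X-\mathbf I\|,\qquad E\{\beta^2\}=O(1/T). \tag{19}$$

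For part 1), use the amplitudes (11). Take $s$ so small that $2s-s^2\le\eta(1-s)^2$. By (12), we can take $t$ so large that $c\,\beta(\mathbf{A\Lambda},\mathbf{A\Gamma})<s$. Let $X$ have independent bounded unit-variance components with zero mean and nonzero kurtosis, and let $w$ be an independent standard Gaussian variable. Put

$$Y=\mathbf{A\Lambda}X+\sqrt{2s-s^2}\,wA_i.$$

This is a noisy model with mixing matrix $\mathbf{A\Lambda}$. It is also a noise-free model with mixing matrix $\mathbf{A\Gamma}$ and $i$th source $(1-s)x_i+\sqrt{2s-s^2}\,w$.

Suppose that $E\{\delta^2\}\le c^2E\{\beta^2\}$ in both models. Minkowski's inequality gives

$$s=\delta(\mathbf{A\Lambda},\mathbf{A\Gamma})\le c\,\beta(\mathbf{A\Lambda},\mathbf{A\Gamma})+2c\,E\{\beta^2(\mathbf{A\Gamma},\mathbf B)\}^{1/2}.$$

By (19), this is impossible for large $T$.

For the lower bound in part 2), we use Le Cam's two-point method. We may assume $c>0$. Let $\mathbf H$, with diagonal entries $h_i$, attain (17), and fix $r>0$. Let $P_0$ be the law of the data for the sources $X$. Define $P_1$ by multiplying the symbol probabilities of $x_i$ by $1+\xi_i$, where $\xi_i=\tau_i(|x_i|^2-1)$. The new source is symmetric, with variance $1+\tau_i\operatorname{var}\{|x_i|^2\}$. We can therefore choose $\tau_i=O(T^{-1/2})$ so that the normalized mixing matrix becomes

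$$\mathbf M_1=\mathbf A(\mathbf\Lambda+r\mathbf H/\sqrt T).$$

Both models belong to $\mathcal P_T$ for large $T$. Since $\xi_i$ has mean zero under $P_0$ and is $O(T^{-1/2})$,

$$E_{P_1}\{(dP_0/dP_1)^2\}=\prod_iE_{P_0}\{(1+\xi_i)^{-1}\}^T=(1+O(1/T))^{T}\le k_r$$

for a constant $k_r$.

Let $\mathcal F_0$ and $\mathcal F_1$ be the sets of data on which $\delta>c\beta$ when the true matrix is $\mathbf M$ and $\mathbf M_1$, respectively. Outside their union,

$$\delta(\mathbf M,\mathbf M_1)\le c\,\beta(\mathbf M,\mathbf M_1)+2c\,\beta(\mathbf M,\mathbf B).$$

By (21) in the Appendix, this implies

$$\sqrt T\,\beta(\mathbf M,\mathbf B)\ge\frac{r(1-c/\kappa)}{2c}-o(1).$$

By (19) and Markov's inequality, we can fix $r$ so large that this event has $P_0$-probability at most $1/2$ for all large $T$. The Cauchy–Schwarz inequality then gives

$$\tfrac12\le P_0(\mathcal F_0)+P_0(\mathcal F_1)\le P_0(\mathcal F_0)+\sqrt{k_rP_1(\mathcal F_1)},$$

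which proves the lower bound.

For the upper bound, note that every combination of symbols occurs in the data with probability tending to one, uniformly over $\mathcal P_T$. The uniform distribution on the distinct observed vectors is then the law of $\mathbf MX''$, where $X''$ has independent, nondegenerate, discrete components. For independent non-Gaussian sources and a full column rank mixture, this law determines the mixing vectors up to order and scale [13]. So the data reveal $\mathbf A$ up to order and phases, which does not affect $\delta$, and we apply the fitted rule. Uniformly over $\mathcal P_T$, the amplitudes tend to $\mathbf\Lambda$, and $\beta\to0$ in probability by (19). Part 1) of Theorem 5 completes the proof. ■

## V. Examples

*Example 1:* The experiment in [1] has two sources and a uniform linear array of ten sensors. If the electrical angles differ by $\phi$, then

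$$\cos\theta=\left|\frac{\sin10\pi\phi}{10\sin\pi\phi}\right|.$$

For $\phi=0.1$ the mixing vectors are orthogonal, and $\kappa=1$. For $\phi=0.02$ we find $\cos\theta\approx0.936$ and $\kappa\approx2.84$, or 9.1 dB.

This does not conflict with the curves in [1]. The sources there have constant modulus, so their sample powers do not fluctuate. In fact, for two such sources with equal amplitudes and no noise, the fitted rule attains (2) whenever $\hat{\mathbf C}_X$ is nonsingular. To see this, note that $\hat{\mathbf C}_X$ has unit diagonal, so $\|\mathbf B^HA_1\|=\|\mathbf B^HA_2\|=:\rho$. Hence

$$\|\mathbf B^H\mathbf{A\Gamma}\|_*^2=\rho^2\|\mathbf\Gamma\|^2+2\gamma_1\gamma_2|\det(\mathbf B^H\mathbf A)|.$$

For fixed $\|\mathbf\Gamma\|$, this is maximal only at $\gamma_1=\gamma_2$. Thus $\hat{\mathbf\Lambda}$ is a positive multiple of $\mathbf\Lambda$, and $\mathbf Q$ is the rotation that attains (2).

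If the sources are replaced by 16-QAM signals with slightly uncertain symbol probabilities, part 2) of Theorem 6 applies. Even without noise, no estimator can then guarantee a factor below $\kappa$ with probability tending to one.

*Example 2:* Standard algorithms may have no finite factor at all. Take two constant-modulus sources with orthonormal directions and no noise, and suppose that their sample correlation $r$ satisfies $0<|r|<1$. Consider a prewhitening-based algorithm that is equivariant in the sense of [14], such as that of [15]. Up to order and phases it returns $\mathbf{MZ}$, where $\mathbf Z$ depends only on the source samples and $\mathbf{ZZ}^H=\hat{\mathbf C}_X$.

Since $r\ne0$ and $\mathbf Z$ is nonsingular, some row of $\mathbf Z$, say the first, has two nonzero entries. For amplitudes $(t,1)$, the error is at least $t\min(|z_{11}|,|z_{12}|)$. On the other hand, the lower triangular Cholesky factor of $\hat{\mathbf C}_X$ shows that $\beta\le\sqrt2\,|r|$ for all $t$. The ratio of error to bound is therefore unbounded in $t$. By Theorem 4, the fitted rule stays within $\sqrt5$ of the bound for every $t$.

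## VI. Conclusion

When the source powers are unknown, the prewhitening-induced bound can in general not be reached, even if the directions of the mixing vectors are known exactly. A fixed multiple of it can be reached, and that multiple depends only on the smallest angle between a mixing vector and the span of the others. We have found the optimal multiple for small errors and, for unconstrained estimates, the optimal worst-case multiple for errors of any size. For prewhitening-based estimates and large errors, the worst-case constant is determined only up to a factor of about $1.31$. A gap between an algorithm and the bound should thus be read against $\kappa(\mathbf M)$ before it is attributed to the higher order step.

## Appendix: Perturbation Analysis

*Proof of Theorem 5:* Write $\mathbf G=\mathbf A^H\mathbf A$.

We start with part 3). Taking $\mathbf S=\mathbf 0$ in (17) gives $\kappa\ge1$. For $\mathbf E=\mathbf{AH}+\mathbf{MS}$ we have $\operatorname{Re}W_i^HE_i=h_i$, because $s_{ii}$ is imaginary. Hence $\|E_i\|\ge|h_i|\sin\theta_i$, and $\kappa\le1/\sin\theta$.

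Next, $\kappa=1$ iff $\operatorname{Re}\langle\mathbf{AH},\mathbf{MS}\rangle=0$ for all $\mathbf H$ and $\mathbf S$. This means that $\mathbf{\Lambda GH}$ is Hermitian for every real diagonal $\mathbf H$, which holds iff $\mathbf G$ is diagonal.

With $\mathbf\Gamma$, $R$ and $\mathbf S_0$ as in the proof of Theorem 3,

$$-\mathbf Ae_ie_i^H+\mathbf{A\Gamma S}_0/t=-Re_i^H+O(1/t).$$

So $\kappa(\mathbf{A\Gamma})\to1/\sin\theta$ as $t\to\infty$.

For two sources, choose the phases so that $A_1^HA_2=\cos\theta$. Take $\mathbf H=\operatorname{diag}(\lambda_2,-\lambda_1)$, and let $\mathbf S$ have zero diagonal and $s_{12}=-s_{21}=\cos\theta$. The columns of $\mathbf E$ are $\lambda_2(A_1-\cos\theta\,A_2)$ and $-\lambda_1(A_2-\cos\theta\,A_1)$. Thus $\|\mathbf E\|=\|\mathbf H\|\sin\theta$, and $\kappa=1/\sin\theta$.

For part 2), let $(\mathbf H,\mathbf S)$ attain (17), and put $\mathbf M_\epsilon=\mathbf A(\mathbf\Lambda+\epsilon\mathbf H)$. Then

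$$\mathbf M_\epsilon\exp(\epsilon\mathbf S)-\mathbf M=\epsilon(\mathbf{AH}+\mathbf{MS})+O(\epsilon^2). \tag{20}$$

The mixing vectors lie on distinct lines, so the identity is the optimal $\mathbf P$ in $\delta(\mathbf M_\epsilon,\mathbf M)$ for small $\epsilon>0$. Therefore

$$\delta(\mathbf M_\epsilon,\mathbf M)=\epsilon,\qquad\beta(\mathbf M_\epsilon,\mathbf M)\le\epsilon/\kappa+O(\epsilon^2). \tag{21}$$

The argument for (10), with $\mathbf B=\mathbf M$, now gives $c\ge\kappa$.

For part 1), (15) shows that $\hat{\mathbf\Lambda}_n\to\mathbf\Lambda$ and $\hat{\mathbf M}_n\to\mathbf M$. For large $n$ we may define

$$\mathbf R_n=\hat{\mathbf\Lambda}_n^{-1}\hat{\mathbf M}_n^H\mathbf A,$$

and $\mathbf R_n\to\mathbf G$. Because the rotation is optimal, $\hat{\mathbf M}_n^H\mathbf A\hat{\mathbf\Lambda}_n=\hat{\mathbf\Lambda}_n\mathbf R_n\hat{\mathbf\Lambda}_n$ is positive semidefinite. So is $\mathbf R_n$, and by (16) it has unit diagonal. Also by (16), $\beta_0^2=\|\mathbf B_n\|^2-\|\hat{\mathbf\Lambda}_n\|^2$. Two applications of (2) give the exact identity

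$$\beta^2(\mathbf{A\Lambda}_n,\mathbf B_n)=\beta_0^2+b_n^2,\qquad b_n:=\beta(\mathbf R_n^{1/2}\mathbf\Lambda_n,\mathbf R_n^{1/2}\hat{\mathbf\Lambda}_n). \tag{22}$$

Put $\epsilon_n=\|\hat{\mathbf\Lambda}_n-\mathbf\Lambda_n\|$. Compare (22) with the equality in (15). Since $\kappa\ge1$, it suffices to prove $\liminf b_n/\epsilon_n\ge1/\kappa$ along the indices with $\epsilon_n>0$.

Choose a unitary $\mathbf U_n$ with

$$b_n=\big\|\mathbf R_n^{1/2}\big[(\hat{\mathbf\Lambda}_n-\mathbf\Lambda_n)+\hat{\mathbf\Lambda}_n(\mathbf U_n-\mathbf I)\big]\big\|.$$

Comparison with the choice $\mathbf U_n=\mathbf I$ gives $b_n\le\epsilon_n$. Since $\mathbf G$ and $\mathbf\Lambda$ are nonsingular, $\mathbf U_n-\mathbf I=O(\epsilon_n)$. Every subsequence therefore has a further subsequence along which

$$(\hat{\mathbf\Lambda}_n-\mathbf\Lambda_n)/\epsilon_n\to\mathbf H,\qquad(\mathbf U_n-\mathbf I)/\epsilon_n\to\mathbf S.$$

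Here $\mathbf H$ is real diagonal with $\|\mathbf H\|=1$, and $\mathbf S$ is skew-Hermitian because each $\mathbf U_n$ is unitary. Along this subsequence,

$$b_n/\epsilon_n\to\|\mathbf G^{1/2}(\mathbf H+\mathbf{\Lambda S})\|=\|\mathbf{AH}+\mathbf{MS}\|\ge1/\kappa.\qquad■$$
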